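# Partitioning a Partial Order into Chains of Bounded Size: Below the Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning a finite partial order into as few chains as possible, each with at most $B$ elements, where $B$ is part of the input. It contains the pallet-loading problem of Moonen and Spieksma (2006). Cutting up a Dilworth partition gives the approximation ratio $2-1/B$, and the integrality gap of the set-partitioning formulation also tends to 2 as $B$ grows. We give a deterministic polynomial-time algorithm with ratio $2-1/70$ for every partial order and every $B$. We then consider positive weights that are nondecreasing along the order, with each chain costing the weight of its largest element. For this problem we improve the known ratio 2 to $2-\delta_0$, for a very small absolute constant $\delta_0>0$.

*Key words*: approximation algorithms; partial orders; mutual exclusion scheduling

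## 1. Introduction

Let $(P,\prec)$ be a partial order on $n$ *items*, and let $B$ be a positive integer. A *pallet* is a chain of at most $B$ items. The *loading problem* asks for a partition of $P$ into a minimum number of pallets.

In the *weighted loading problem*, each item $x$ has a positive rational weight $w(x)$, and $x\prec y$ implies $w(x)\le w(y)$. A pallet costs the weight of its highest item, and the total cost is to be minimized.

Without the bound $B$, the loading problem is solved by the theorem of Dilworth (1950). The minimum number of chains equals the *width* of $P$, which is the size of a largest antichain. With the bound, one can cut the chains of a Dilworth partition into pallets. This uses at most $n/B+(1-1/B)\,\mathrm{width}(P)$ pallets, and hence has ratio $2-1/B$. We ask whether a ratio bounded away from 2 can be achieved for all $B$, and we show that it can.

### 1.1. Motivation

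Moonen and Spieksma (2006) met the loading problem at a manufacturer of storage systems, where the items are rectangles ordered by length and width. They observed that their branch-and-price algorithm extends to arbitrary partial orders. They also suggested charging each pallet the area of its largest item, which is a case of the weighted problem.

Their experiments compare three lower bounds: $\lceil n/B\rceil$, the width, and the LP-relaxation of the set-partitioning formulation. None of these can certify a ratio below 2 for all $B$. Take $r$ mutually incomparable chains of $B+1$ items each. The optimum is $2r$ and the width is $r$. Giving value $1/B$ to every pallet of exactly $B$ items shows that the LP value is $n/B=r(1+1/B)$. A better ratio therefore needs a new lower bound as well as a new algorithm.

### 1.2. Related Work

Shum and Trotter (1996) proved that the loading problem is $\mathcal{NP}$-hard. Jansen (2003) proved this for permutation graphs and every fixed $B\ge6$. The problem is the same as mutual exclusion scheduling (Baker and Coffman 1996) with a cocomparability graph as conflict graph.

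The closest earlier work is that of Moonen and Spieksma (2008). They prove that the weighted problem is APX-hard, give a 2-approximation algorithm, and show that their analysis is tight. We know of no earlier ratio for arbitrary partial orders that stays bounded away from 2, even with unit weights. The set-cover algorithm of Duh and Fürer (1997) has ratio $\sum_{i=1}^B1/i-1/2$, which is below 2 only for $B\le6$.

Coloring first and then packing each color class is also the standard starting point for bin packing with conflicts (Jansen and Öhring 1997). For arbitrary item sizes and perfect conflict graphs, Epstein and Levin (2008) obtain the ratio 2.5, and Doron-Arad and Shachnai (2023) obtain 2.445.

### 1.3. Outline

We give deterministic algorithms, running in polynomial time with $B$ in the input, that achieve

- the ratio $2-1/70$ for the loading problem (Theorem 1), and
- the ratio $2-\delta_0$ for the weighted loading problem, where $\delta_0>0$ is an absolute constant (Theorem 2).

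The point of both results is their independence of $B$. For $B\le70$, the ratio in Theorem 1 already follows from the bound $2-1/B$.

A Dilworth partition can be poor because many chains slightly exceed a multiple of $B$, or because a few long chains hold most of the items. Section 2 treats the first situation and derives the new lower bound. Section 3 treats the second and proves Theorem 1. Section 4 deals with weights, and Section 5 concludes.

## 2. A Lower Bound Based on Local Exchanges

In Sections 2 and 3, $k$ denotes the optimal number of pallets. The words "above" and "below" refer to $\prec$. A set is above another set if each of its items is above each item of the other.

For a nonempty chain $C$ we write
$$|C|=m_CB+e_C,\qquad 1\le e_C\le B,\qquad \varepsilon_C=e_C/B.$$
For chains named $C,C',C''$ we abbreviate these to $m,m',m''$, and so on. Cutting $C$ takes $m+1$ pallets. Its *waste* is $m+1-|C|/B=1-\varepsilon$. Thus any partition of $P$ into chains yields a solution of value $n/B$ plus the total waste. A chain is *closed* if its size is a multiple of $B$. Closed chains have no waste.

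### 2.1. Two Operations

**Definition 1.** A chain $C$ is *critical* if $m\ge1$ and $e\le B/2$. Its $e$ highest items form its *head*, its $e$ lowest items form its *foot*, and the other $mB-e$ items form its *core*.

The following operations act on a family of disjoint critical chains.

*Operation 1* applies to chains $C\ne C'$ if the head of $C'$ is above the foot of $C$.

*Operation 2* involves a chain $C$, chains $C',C''$ different from $C$, and integers $p,q\ge1$ with $p+q=e$. Let $X$ consist of the $p$ lowest items of $C$, and $Y$ of the $q$ highest. Let $a$ be the number of core items of $C'$ above $X$, and let $b$ be the number of core items of $C''$ below $Y$. The operation applies in either of two cases:

(i) $C'\ne C''$ and $a,b\ge1$;

(ii) $C'=C''$, $a\ge q$, $b\ge p$, and $a+b\ge B-e'$.

**Lemma 1.** *If Operation 1 or 2 applies, the chains involved can be loaded with one pallet fewer than when they are cut separately.*

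*Proof.* For Operation 1, put the head of $C'$ and the foot of $C$ on one pallet. What remains of each chain is closed.

In case (i) of Operation 2, form one pallet from $X$ and the head of $C'$, and another from $Y$ and the foot of $C''$. What remains of each of the three chains is closed.

In case (ii), the assumptions and $e+e'\le B$ give
$$\min(a,B-e'-p)+\min(b,B-e'-q)\ge B-e'.$$
Choose nonnegative integers $a_0,b_0$, bounded by the respective minima, with $a_0+b_0=B-e'$. Form one pallet from $X$, the head of $C'$, and its $a_0$ highest core items. Form another from $Y$, the foot of $C'$, and its $b_0$ lowest core items. This leaves $mB$ items of $C$ and $(m'-1)B$ items of $C'$, so $m+m'+1$ pallets suffice. □

### 2.2. The Bound

When neither operation applies, each chain forces about half a pallet beyond its volume.

**Lemma 2.** *Let $\mathcal U$ be a family of disjoint critical chains within which neither operation applies. Then*
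$$k\ \ge\ \sum_{C\in\mathcal U}\Big(m_C+\frac12-\frac32\varepsilon_C\Big).$$

*Proof.* Heads, cores, and feet refer to chains of $\mathcal U$. Since Operation 1 does not apply, we have the following.

**Property 1.** If $x\in C$, $y\in C'$, $C\ne C'$, and $x\prec y$, then $x$ is below the highest foot item of $C$, or $y$ is above the lowest head item of $C'$.

Fix an optimal solution. By Property 1, each of its pallets $O$ meets at most one core. Let $s(O)$ be the number of core items in $O$, and put $u(O)=1-s(O)/B$. Then
$$\sum_Ou(O)=k-\sum_{C\in\mathcal U}(m_C-\varepsilon_C).\tag{1}$$

If $O$ meets no core, put $\alpha(O)=\beta(O)=1$. Suppose instead that $O$ meets the core of $C'$. Let $a(O)$ count the items of that core at or above the lowest core item of $O$. Let $b(O)$ count those at or below the highest core item of $O$. Put
$$\alpha(O)=\max\Big(0,\,1-\frac{a(O)}{B-e'}\Big),\qquad \beta(O)=\max\Big(0,\,1-\frac{b(O)}{B-e'}\Big).$$

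Each pallet $O$ makes the following payments, whenever the recipient exists:

- $u(O)$ to the chain whose core it meets;
- $\alpha(O)$ to the chain containing the highest foot item in $O$;
- $\beta(O)$ to the chain containing the lowest head item in $O$.

**Claim 1.** *Each pallet $O$ pays at most $2u(O)$.*

This is clear if $O$ meets no core. Otherwise we need $\alpha(O)+\beta(O)\le u(O)$. Each term alone is at most $u(O)$, because $a(O),b(O)\ge s(O)$. Moreover, $a(O)+b(O)$ counts every item of the core, and it counts those in $O$ twice. Hence $a(O)+b(O)\ge B-e'+s(O)$. If both terms are positive, their sum is therefore at most $1-s(O)/(B-e')\le u(O)$.

**Claim 2.** *Each $C\in\mathcal U$ receives at least $1-\varepsilon$.*

The core of $C$ meets some number $r\ge m$ of pallets, and their payments $u(O)$ add up to $r-m+\varepsilon$. We may thus assume $r=m$, and we must find a further $1-2\varepsilon$. Call an item of $C$ *foreign* if it is in none of these $m$ pallets. There are at least $e$ foreign items, all in the head or the foot.

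Suppose that the highest foot item of $C$ is foreign. By Property 1, its pallet meets no core and contains no higher foot item. That pallet pays 1 to $C$. The case where the lowest head item is foreign is symmetric.

In the remaining case, the head and the foot each contain at most $e-1$ foreign items, so each contains at least one. Let $x$ be the highest foreign foot item and $y$ the lowest foreign head item. Let $O_x$ and $O_y$ be their pallets. Let $X$ consist of the $p$ items of $C$ at or below $x$, and let $Y$ consist of the $q=e-p$ highest items of $C$. Then $p,q\ge1$. Since there are at least $e$ foreign items, every item of $Y$ is at or above $y$.

Let $\alpha^*$ be the $\alpha$-payment from $O_x$ to $C$, and $\beta^*$ the $\beta$-payment from $O_y$ to $C$. A payment that goes elsewhere counts as 0. Suppose that $\alpha^*+\beta^*<1-2\varepsilon$.

We show that some $C'\ne C$ has $a\ge(1-\alpha^*)(B-e')$ core items above $X$. If the highest foot item of $O_x$ lies in a chain $C'\ne C$, the whole core of $C'$ is above $X$. Otherwise $\alpha(O_x)=\alpha^*<1$, so $O_x$ meets the core of some $C'\ne C$. By Property 1, the core items of $O_x$ are above $x$. Hence $a\ge a(O_x)\ge(1-\alpha^*)(B-e')$.

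Symmetrically, some $C''\ne C$ has $b\ge(1-\beta^*)(B-e'')$ core items below $Y$. Both $a$ and $b$ are at least $2\varepsilon\cdot B/2=e$. If $C'=C''$, we also have $a+b\ge B-e'$. So Operation 2 applies, and this contradiction proves Claim 2.

The two claims give $2\sum_Ou(O)\ge\sum_{C\in\mathcal U}(1-\varepsilon_C)$. The lemma follows from (1). □

## 3. An Algorithm Based on Contracting Long Chains

Lemma 2 is weak when there are few critical chains. In that case we use the items of long chains to close other chains.

### 3.1. Contraction

A *block* is a set of $B$ consecutive items of a chain. We will replace blocks by single elements and declare them incomparable to one another. The next lemma bounds the width of the resulting order.

**Lemma 3.** *Let $\mathcal H$ be a family of disjoint chains. Let $A$ consist of disjoint blocks of these chains, together with pairwise incomparable single items outside these chains. Suppose that no single item of $A$ is above or below a block of $A$. Obtain $A'$ by deleting the highest and the lowest block of $A$ in each chain of $\mathcal H$. Then, in every solution, at least $|A'|$ pallets meet members of $A'$.*

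*Proof.* Let $x$ lie in a block of $A'$, and let $z$ be a single item of $A$. If $z\prec x$, then $z$ is below the highest block of $A$ in the chain of $x$, which is excluded. Symmetrically, $x\prec z$ is excluded. The single items therefore occupy distinct pallets, none of which meets a block of $A'$. If $A'$ has $j$ blocks, their $jB$ items need at least $j$ further pallets. □

**Definition 2.** A chain is *long* if $m\ge4$, and *short* otherwise. The blocks of a long chain are the $m$ blocks into which its $mB$ highest items divide.

*Operation 3* applies to a family of disjoint chains if an item $z$ of a short chain $S$ is below a block $X$ and above a block $Y$. The two blocks may belong to the same long chain or to different ones. Split $S$ into the part above $z$ and the rest. Close the first part with fewer than $B$ items of $Y$, and the second with fewer than $B$ items of $X$. Set the resulting full pallets aside.

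Since $|S|\le4B$, at most five pallets are set aside. The family loses exactly one chain. After each application we recompute which chains are long and what their blocks are.

**Lemma 4.** *Suppose that $P$ is partitioned into full pallets and a family $\mathcal C$ of chains to which Operation 3 does not apply. Let $\Psi=\sum_{C\in\mathcal C}\max(0,m_C-3)$. A solution with at most $n/B+k-\Psi$ pallets can be found in polynomial time.*

*Proof.* Suppose that there are $v$ long chains, so that they have $\Psi+3v$ blocks. Let $Q$ consist of these blocks and the items of the short chains. Order $Q$ by "below," except that any two blocks are incomparable. This relation is transitive, since no item of a short chain lies between two blocks.

By Lemma 3, $Q$ has width at most $k+2v$. Compute a Dilworth partition of $Q$. Exactly $\Psi+3v$ of its chains contain a block. In each of these, close the set of single items using fewer than $B$ items of the block. Leave all unused items in their long chains.

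Waste now occurs only in the chains without a block and in the remainders of the $v$ long chains. Their number is at most $(k+2v)-(\Psi+3v)+v=k-\Psi$. □

### 3.2. An Algorithm for the Loading Problem

**Algorithm LOAD:**

*Step 1.* Compute a Dilworth partition of $P$.

*Step 2.* Apply Operation 3 as long as possible. Let $\mathcal C$ be the remaining family.

*Step 3.* Apply Operations 1 and 2 to critical chains of $\mathcal C$ as long as possible, using each chain at most once. Cut the other chains separately. Together with the pallets from Step 2, this gives a first solution.

*Step 4.* Obtain a second solution from $\mathcal C$ by Lemma 4. Output the better of the two.

**Theorem 1.** *Algorithm LOAD runs in polynomial time and uses at most $(2-1/70)k$ pallets, for every partial order and every $B$.*

*Proof.* There are at most $n$ operations, and each can be found by enumerating polynomially many choices. So the running time is polynomial.

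Let the output have $2k-\Gamma$ pallets. Let $g$ and $g'$ be the numbers of operations in Steps 2 and 3. Put $\sigma=k-n/B\ge0$ and $f=\sum_{C\in\mathcal C}\varepsilon_C$. The first solution has at most $n/B+|\mathcal C|-f-g'$ pallets, and $|\mathcal C|\le k-g$. Together with Lemma 4, this gives
$$\sigma+g+f+g'\le\Gamma,\qquad \Psi\le\Gamma.\tag{2}$$

Step 2 sets aside at most $5g$ pallets, so
$$\sum_{C\in\mathcal C}\min(m_C,3)\ge k-\sigma-5g-f-\Psi.$$
Let $\mathcal U$ be the family of critical chains left unused in Step 3, and put $f_0=\sum_{C\in\mathcal U}\varepsilon_C$. A chain outside $\mathcal U$ with $m\ge1$ was either used in Step 3 or has $\varepsilon>1/2$. There are at most $3g'+2(f-f_0)$ such chains. Hence
$$M:=\sum_{C\in\mathcal U}\min(m_C,3)\ \ge\ k-\sigma-5g-f-\Psi-9g'-6(f-f_0).$$

On the other hand, $m+\frac12\ge\frac76\min(m,3)$. Lemma 2 therefore gives $M\le\frac67k+\frac97f_0$. Combining the two bounds on $M$ with (2), we obtain
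$$\frac k7\ \le\ \sigma+5g+7f+9g'+\Psi\ \le\ 10\,\Gamma.\qquad\square$$

## 4. An Algorithm for the Weighted Problem

With weights, saving a cheap pallet may force us to open an expensive one. We keep the plan of Sections 2 and 3, but account for cost separately at each weight level.

### 4.1. Preliminaries

Number the positions of a chain $C$ from the top. Let $w_i$ be the weight at position $i$, with $w_i=0$ for $i>|C|$. When $C$ is cut from the top, its pallets cost $\pi_l=w_{lB+1}$, for $l\ge0$. Define
$$\mathrm{top}(C)=w_1,\qquad \mathrm{vol}(C)=\frac1B\sum_iw_i,\qquad \mathrm{cost}(C)=\sum_{l\ge0}\pi_l,$$
and $\mathrm{waste}(C)=\mathrm{cost}(C)-\mathrm{vol}(C)$. For any set of items, $\mathrm{vol}$ likewise denotes its total weight divided by $B$.

For $t>0$, let $P_t=\{x:w(x)>t\}$. Let $m_C(t)$ and $\varepsilon_C(t)$ be the parameters of $C\cap P_t$ as in Section 2, both zero if this set is empty. Then $\mathrm{waste}(C)$ is the integral over $t$ of the unweighted waste of $C\cap P_t$. Consequently,
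$$d(C):=\mathrm{top}(C)-\mathrm{waste}(C)=\int_0^\infty\varepsilon_C(t)\,dt\ \ge\ \frac{\mathrm{top}(C)}B.\tag{3}$$

Fix an optimal solution, and let $N(t)$ count its pallets that meet $P_t$. Then $\mathrm{OPT}=\int N(t)\,dt\ge\mathrm{vol}(P)$. We use the following standard form of Dilworth's theorem.

**Lemma 5.** *A chain partition $\mathcal D$ with $\sum_{C\in\mathcal D}\mathrm{top}(C)\le\int\mathrm{width}(P_t)\,dt$ can be found in polynomial time.*

*Proof.* Use the matching formulation of Fulkerson (1956), in which each item may be matched to an item above it. Insert the items from the top, in order of nonincreasing weight, and maintain a maximum matching by augmentation. Once $P_t$ has been inserted, exactly $\mathrm{width}(P_t)$ of its items have no partner above them. Augmentation never makes a matched vertex unmatched. So at most $\mathrm{width}(P_t)$ of the final chains meet $P_t$. Now integrate over $t$. □

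Let $\tau$ range over a two-sided geometric progression with ratio $5/4$. The items with weight in $[\tau,5\tau/4)$ form the *class* of *value* $\tau$. A block contained in that class also has value $\tau$.

Let $X$ be a block of value $\tau$, disjoint from a set $S$, such that $S\cup X$ is a chain. To *pad* $S$ with $X$, add the $j$ lowest items of $X$ to $S$, choosing $j\in\{0,\dots,B-1\}$ to minimize the waste. For uniformly random $j$, the expected unweighted waste at each level $t<\tau$ is at most $1/2$. Hence the padded chain has waste at most
$$\mathrm{top}(S\cup X)-\tau/2.\tag{4}$$

### 4.2. The Algorithm

A *move* takes at most three chains, cuts each into at most three segments, and regroups the segments into chains. Its *gain* is the decrease in total cost. There are polynomially many moves.

**Algorithm WLOAD:**

*Step 1.* Compute $\mathcal D$ by Lemma 5. A *long run* is an intersection of a chain of $\mathcal D$ with a class that has at least $225B$ items. Choose $\lfloor|H|/B\rfloor$ disjoint blocks in each long run $H$. Let $L$ be the union of the long runs, and let $\mathcal S=\{C\setminus L:C\in\mathcal D\}$.

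*Step 2.* Go through the nonempty classes in decreasing order. While an unmarked $S\in\mathcal S$ has an item $z$ between two unused blocks of the current class, mark $S$ with the value $\tau$ of that class and declare both blocks used.

*Step 3.* Split each marked $S$ into the part above its item $z$ and the rest. Close the first part with fewer than $B$ items of the lower block, and pad the second with the upper block. These chains, the unmarked chains of $\mathcal S$, and the remainders of the long runs form Partition I.

*Step 4.* Return to the end of Step 2. From each $S$ marked with $\tau$, detach the items of weight less than $5\tau/4$ as a separate chain. Let $Q$ consist of the other items outside $L$ and the unused blocks. Order $Q$ by "below," except that blocks of the same class are incomparable. Give each block $X$ the weight $\mathrm{top}(X)$, and partition $Q$ by Lemma 5. In each resulting chain, keep the single items and pad them with the highest block, if there is one. These chains, the detached chains, and the remainders of the long runs form Partition II.

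*Step 5.* Return to $\mathcal D$. Repeatedly perform a move of largest positive gain among the chains of $\mathcal D$ not yet involved in a move. This gives Partition III.

*Step 6.* Cut all chains from the top, and output the cheapest of the three solutions.

We check that the relation on $Q$ is transitive. A failure would require a member of $Q$ between two unused blocks of one class. By monotonicity of the weights, this member belongs to that class, so it is a single item. Its chain would have been marked by the time Step 2 finished that class. The item would thus have been detached.

For the analysis, we scale weights and class values so that $\mathrm{OPT}=1$, and we write the cost of the output as $2-\delta$. The cost of $\mathcal D$ is
$$\mathrm{vol}(P)+\sum_{C\in\mathcal D}\mathrm{top}(C)-\sum_{C\in\mathcal D}d(C).$$
This is at least $2-\delta$, and its first two terms are each at most 1. Hence $\delta\ge0$ and
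$$\mathrm{vol}(P)\ge1-\delta,\qquad \sum_Cd(C)\le\delta,\qquad \sum_C\int m_C(t)\,dt=\mathrm{vol}(P)-\sum_Cd(C)\ge1-\delta.\tag{5}$$
Moreover, the total gain in Step 5 is at most $\delta$. We will show that $\delta$ cannot be arbitrarily small.

### 4.3. Long Runs

**Lemma 6.** $\mathrm{vol}(L)\le280\,\delta$.

*Proof.* Let $\Lambda$ be the total value of all blocks, $G$ the sum of the marks, and $E$ the sum of $\mathrm{top}(H)$ over the long runs. Every long run has at least 225 blocks. Hence $\mathrm{vol}(L)\le2\Lambda$ and $E\le\Lambda/180$. In Partitions I and II, the remainders of the long runs have total waste at most $E$.

Consider a chain $S$ marked with $\tau$ in Partition I. Its closed upper part has no waste at levels below $\tau$, so its waste is at most $\mathrm{top}(S)-\tau$. By (4), its padded lower part has waste at most $3\tau/4$. Partition I therefore costs at most $2+E-G/4$, which gives $G\le4\delta+4E$.

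For Partition II, apply Lemma 3 to an antichain of $Q$ whose members have weight greater than $t$. Each block that is not deleted lies above another block of the antichain, and so lies inside $P_t$. The antichain thus has size at most $N(t)$ plus twice the number of long runs that meet $P_t$. By Lemma 5, the tops of the chains partitioning $Q$ sum to at most $1+2E$.

Each of these chains has at most one block per class. Its highest block therefore carries at least one fifth of the total value of its blocks. The unused blocks have total value $\Lambda-2G$, and the detached chains have total waste at most $5G/4$. By (4),
$$2-\delta\le2+3E+\frac54G-\frac{\Lambda-2G}{10}.$$
It follows that
$$\frac{\Lambda}{10}\le\delta+3E+\frac32G\le7\delta+9E\le7\delta+\frac{\Lambda}{20},$$
so $\Lambda\le140\,\delta$. □

By a *pair* we mean $(C,t)$ with $C\in\mathcal D$ and $m_C(t)\ge1$. For a set $\Omega$ of pairs, let $\mu(\Omega)$ be its Lebesgue measure in $t$, summed over $C$. Let $\nu(\Omega)=\int_\Omega m_C(t)\,d\mu$. Counting the classes that meet $C\cap P_t$ gives
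$$m_C(t)\le\frac{|C\cap L\cap P_t|}B+225\Big(2+\log_{5/4}\frac{\mathrm{top}(C)}t\Big).$$
The square of the last term integrates over $0<t<\mathrm{top}(C)$ to $K^2\,\mathrm{top}(C)$, for an absolute constant $K\ge450$. Lemma 6 and the Cauchy–Schwarz inequality yield
$$\nu(\Omega)\le280\,\delta+K\sqrt{\mu(\Omega)}.\tag{6}$$

Fix the constants
$$\theta=\frac1{40K^2},\qquad \eta=\frac{\theta^3}{40}.$$
From now on assume $\delta<\eta$. By (5) and (6), the set of all pairs has measure at least $1/(4K^2)=10\theta$. By (3), $\mathcal D$ costs at most $2-1/B$, so $B>1/\eta$. Put $h=\lceil\eta B\rceil\le2\eta B$. We write $o(1)$ for a quantity bounded by a function of $\delta$ alone that tends to 0 with $\delta$.

### 4.4. Local Exchanges

**Definition 3.** A pair $(C,t)$ is *regular* if $d(C)\le\eta^2t$ and Step 5 does not use $C$ in a move of gain at least $\theta t$.

The other pairs have measure at most $\delta/\eta^2+3\delta/\theta=o(1)$. By (5) and (6),
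$$\nu(\text{regular pairs})\ge1-o(1).\tag{7}$$

Fix $t$, and call $C$ regular if $(C,t)$ is. *No move on regular chains has gain at least $\theta t$.* Indeed, such a move would remain available until one of its chains was used in a move of at least the same gain.

For a regular chain $C$, write $m=m_C(t)$, and note that $\pi_m>t$. In this section, its *head* consists of positions $1,\dots,h$, its *core* of positions $h+1,\dots,mB$, and its *foot* of the rest of $C\cap P_t$.

By the definition of $d(C)$,
$$d(C)=\frac1B\sum_{j=1}^B\ \sum_{l\ge0}(w_{lB+j}-\pi_{l+1}).$$
All terms are nonnegative, and the inner sum is nonincreasing in $j$. For a regular chain, therefore,
$$\sum_{l\ge0}(w_{lB+j}-\pi_{l+1})\le\eta t\qquad(h\le j\le B).\tag{8}$$
Thus pallets starting at positions $lB+j$, for one such $j$ and distinct $l$, cost at most $\eta t$ more than the sum of the corresponding $\pi_{l+1}$.

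**Lemma 7.** *Let $C\ne C'$ be regular, let $x\in C\cap P_t$ and $y\in C'\cap P_t$, and suppose $x\prec y$. Then $x$ is in the foot of $C$ or $y$ is in the head of $C'$.*

*Proof.* Otherwise, the head of $C'$ is above the part of $C$ after position $mB$. Join these two segments. By (8), the joined chain costs at most $\pi'_0+\sum_{l>m}\pi_l+\eta t$. The rest of $C'$ costs at most $\sum_{l\ge1}\pi'_l+\eta t$, and the rest of $C$ costs $\sum_{l<m}\pi_l$. This move gains at least $\pi_m-2\eta t\ge\theta t$, a contradiction. □

A *window* is a set of at least $0.9B$ consecutive items of a core.

**Lemma 8.** *Let $C$ be regular with $\pi_m\ge(1+5\theta)t$. Then $C$ cannot be divided, from the top, into segments $Y,Z,X$ that satisfy all of the following.*

*(a) $Y$ is contained in the head, $X$ has only positions after $mB$, and $|Z|\le mB$.*

*(b) Either $\mathrm{top}(X)\le t$, or $X$ is below a window of a regular chain $C'\ne C$.*

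*(c) Either $Y$ is empty, or $Y$ is above a window of a regular chain $C''\ne C$, and all weights in that window are at least $\mathrm{top}(Z)-3\theta t$.*

*Proof.* Suppose that such segments exist. The positions of a window miss at most one of the residues $\lfloor B/4\rfloor,\lfloor B/2\rfloor,\lfloor3B/4\rfloor$ modulo $B$. So one of these residues, say $r$, occurs in each of the at most two windows in (b) and (c).

If $C'$ is needed, cut it after a window position $l'B+r$ and join $X$ to the upper segment. If $C''$ is needed, cut it after a window position $l''B+r$ and join $Y$ to the lower segment. When $C'=C''$ and $l'>l''$, first replace $l'$ by $l''$, which keeps $X$ below the upper segment. All other segments, including $Z$, become separate chains.

Using (8), we bound the new costs as follows.

- The chain $Z$ costs at most $\mathrm{top}(Z)+\sum_{1\le l<m}\pi_l$.
- If $X$ stands alone, it costs at most $t+\sum_{l>m}\pi_l$.
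- If $X$ is joined to $C'$, the first pallet starting inside $X$ starts at position $mB+(B-r+1)$ of $C$ or later. The joined chain costs at most $\sum_{l\le l'}\pi'_l+\sum_{l>m}\pi_l+\eta t$.
- If $Y\ne\emptyset$, the second pallet of its chain starts at position $(l''+1)B+(r+1-|Y|)$ of $C''$. That chain costs at most $\pi_0+\sum_{l\ge l''+2}\pi''_l+\eta t$.
- If $C'=C''$, the segment between the two cuts costs at most $\sum_{l'<l\le l''}\pi'_l+\eta t$. Otherwise, the lower segment of $C'$ costs at most $\sum_{l>l'}\pi'_l+\eta t$, and the upper segment of $C''$ costs $\sum_{l\le l''}\pi''_l$.

Compared with the old cost, the term $\pi_m$ disappears, and at most $t+3\eta t$ is added. If $Y$ is empty, then $\mathrm{top}(Z)=\pi_0$ and nothing else changes. If $Y\ne\emptyset$, the term $\pi''_{l''+1}$ is also replaced by $\mathrm{top}(Z)$. By (8) and (c),
$$\pi''_{l''+1}\ge w''_{l''B+r}-\eta t\ge\mathrm{top}(Z)-3\theta t-\eta t.$$
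The gain is therefore at least $\pi_m-t-3\theta t-4\eta t\ge\theta t$, a contradiction. □

### 4.5. The Approximation Ratio

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that Algorithm WLOAD is a polynomial-time $(2-\delta_0)$-approximation algorithm for every partial order, every $B$, and all positive weights that are nondecreasing along the order.*

*Proof.* Each step takes polynomial time. We show that, for sufficiently small $\delta$, the optimal solution supplies segments that contradict Lemma 8.

*Good and bad pallets.* By Lemma 7, an optimal pallet meets at most one core at each level. Let $O$ be an optimal pallet, and let $t<\mathrm{top}(O)$. Call an item of $O$ *heavy* at level $t$ if it lies in a core and has weight at least $\mathrm{top}(O)-\theta t$. Call $O$ *good* at level $t$ if it has at least $0.9B$ heavy items, and *bad* otherwise.

Write $O_x$ for the optimal pallet containing $x$. An item $x$ fails the weight condition only for $t<(\mathrm{top}(O_x)-w(x))/\theta$, and
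$$\frac1B\sum_x\big(\mathrm{top}(O_x)-w(x)\big)\le1-\mathrm{vol}(P)\le\delta.$$
Each core has at least $(1-2\eta)mB$ items. By (7), the number of heavy items, divided by $B$ and integrated over $t$, is thus at least $1-2\eta-o(1)$. Since $\int N(t)\,dt=1$, the number of bad pallets integrates to at most $20\eta+o(1)$.

*Choice of a pair.* A regular pair with $\pi_1\le t/\theta$ has *type* $\lfloor\pi_1/(\theta t)\rfloor$. Since $\pi_1>t$, there are at most $\theta^{-2}$ types. At level $t$, a bad pallet *spoils* the following regular chains, where they exist:

- the chain whose core it meets;
- the chain containing its highest foot item;
- for each type, the chain containing its lowest item among the heads of that type.

Now discard the following pairs.

1. Pairs that are not regular. Their measure is $o(1)$.
2. Pairs with $\pi_m<(1+5\theta)t$. For these, $\pi_l/(1+5\theta)<t<\pi_l$ for some $l\ge1$. Since $\sum_{l\ge1}\pi_l\le\mathrm{vol}(C)$, their measure is at most $5\theta$.
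3. Pairs with $\pi_1>t/\theta$. Their measure is at most $\theta$.
4. Spoiled pairs. Their measure is at most $(2+\theta^{-2})(20\eta+o(1))\le\theta+o(1)$.
5. Regular pairs whose core meets more than $m$ optimal pallets. Every core meets at least $m$ pallets, and every pallet meets at most one core. By (7), their measure is $o(1)$.

We have discarded measure at most $7\theta+o(1)$, out of at least $10\theta$. If $\delta$ is below a suitable absolute constant $\delta_0\le\eta$, some pair $(C,t)$ remains.

*The segments.* The core of $C$ meets exactly $m$ optimal pallets, and all of them are good. Call the items of $C\cap P_t$ outside these pallets *foreign*.

Let $Y$ extend from the top of $C$ through the lowest foreign head item $y$. If there is none, let $Y=\emptyset$. Let $X$ extend from the highest foreign foot item $x$ to the bottom of $C$. If there is none, let $X=C\setminus P_t$. The remaining segment $Z$ is covered by the $m$ pallets, so (a) holds.

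The top item of $Z$ lies in a good pallet whose heavy items are in the core of $C$. By (8),
$$\mathrm{top}(Z)\le w_{h+1}+\theta t\le\pi_1+2\theta t.\tag{9}$$

To verify (b), we may assume that $x$ exists. If $O_x$ is good, its heavy items lie in the core of some $C'\ne C$. By Lemma 7 they are above $x$, so they span a window above $X$. If $O_x$ is bad, its highest foot item lies in some $C'\ne C$, because $C$ is not spoiled. The whole core of $C'$ is then a window above $X$.

To verify (c), we may assume that $y$ exists. If $O_y$ is good, its heavy items span a window of some $C''\ne C$. This window is below $y$ by Lemma 7. Its weights are at least $\mathrm{top}(O_y)-\theta t\ge\mathrm{top}(Z)-\theta t$.

If $O_y$ is bad then, since $C$ is not spoiled, $O_y$ has an item below $y$ in the head of a chain $C''\ne C$ of the same type. Positions $h+1,\dots,B$ of $C''$ form a window below $Y$. By (9), its weights are at least
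$$\pi''_1\ge\pi_1-\theta t\ge\mathrm{top}(Z)-3\theta t.$$

So (a), (b), and (c) all hold, contradicting Lemma 8. Hence $\delta\ge\delta_0$. □

## 5. Conclusion

We have shown that an arbitrary partial order can be partitioned into chains of bounded size within a factor bounded away from 2, both for unit weights and for weights that are nondecreasing along the order. The proofs combine two facts. Long chains can be spread over the other chains by a second application of Dilworth's theorem. Slightly overfull chains either admit an improving exchange among at most three of them, or they force the optimum above the volume bound.

We have not optimized the constants, and $\delta_0$ in particular is far too small to matter in practice. The best achievable ratios remain open, as does the question whether they are the same for the two problems.
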